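# A Rough Stochastic Maximum Principle with Deterministic Control in the Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Pontryagin Maximum Principle (PMP) for rough differential equations driven by fractional Brownian motion with Hurst index $H\in(\frac13,\frac12)$, when a deterministic control enters the diffusion. The coefficients are smooth and bounded, and the diffusion has the form $V(x)a$, with $a$ in an arbitrary compact set of matrices. The control needs no regularity beyond the existence of its Wiener integral. Peng's condition is replaced by an inequality over closed loops in the control set. For convex control sets, it bounds an expected Lie bracket by $\tan(\pi H)$ times the second-order term. This constant is sharp: the inequality holds along all controls if and only if the cost is weakly lower semicontinuous. For two noise modes and no terminal constraint, we also show that optimal switching times can accumulate in $(0,T)$ only where the second-order term vanishes.

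## 1. Introduction and main results

In many systems the input changes the noise as well as the drift. Thrust errors grow with thrust, for example, and a feedback gain amplifies measurement noise. The model is then
$$dx_t=b(t,x_t,u_t)\,dt+\sigma(x_t,u_t)\,dB_t .$$
For Brownian motion, this is the case that separates the stochastic PMP from the deterministic one. A needle variation of length $\varepsilon$ moves the state by $\varepsilon^{1/2}$, and Peng [18] showed that the Hamiltonian must be corrected using a second adjoint process.

Maximum principles for fractional Brownian motion (fBm) with $H>\frac12$ are given in [15, 20]. For rougher noise, Peng-type principles are proved in [5, 21] and, for nonlinear rough coefficients, in [12]. In these three works the control acts on the drift and on an additional Brownian term, but not on the rough term. In pathwise control, acting on the rough term makes the problem degenerate [9], and [2, 16] repair this by penalizing derivatives of the control.

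Lew [17] proved a PMP with a pathwise adjoint for deterministic controls, expected costs and Gaussian rough noise. Control in the diffusion is the first open problem listed there. We address it for fBm with $H\in(\frac13,\frac12)$, without a penalty. There are two obstacles. Rough integration does not cover coefficients that are irregular in time. Moreover, a needle now has a second-order effect of size $\varepsilon^{2H}\gg\varepsilon$, and the noise it injects is correlated with both the past and the future.

**Problem setting.** Let $B$ be a two-sided $d$-dimensional fBm with $H\in(\frac13,\frac12)$. We consider deterministic controls $c=(a,u):[0,T]\to A\times U$ and the problem
$$
\begin{cases}
\min_c\ J(c)=\mathbb E\big[\int_0^Tf(t,x_t,c_t)\,dt+g(x_T)\big]\\
dx_t=b(t,x_t,c_t)\,dt+V(x_t)\,a_t\,dB_t,\qquad \mathbb E[h(x_T)]=0 .
\end{cases}\tag{OCP}
$$

**Standing assumptions.**

- The sets $A\subset\mathbb R^{k\times d}$ and $U\subset\mathbb R^m$ are compact, and $x_0\in\mathbb R^N$ is fixed.
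- The columns $V_1,\dots,V_k$ of $V$ belong to $C_b^\infty$.
- The maps $b,f$ are measurable in $t$ and belong to $C_b^\infty$ in $(x,a,u)$, uniformly in $t$.
- The maps $g$ and $h=(h_1,\dots,h_{m'})$ are $C^2$, with derivatives of polynomial growth.

The form $V(x)a$ includes control-affine diffusions and arbitrary smooth bounded diffusions with finitely many modes.

Set $s=\frac12-H$ and $K(\tau)=H(1-2H)|\tau|^{-1-2s}$. Functions on $[0,T]$ are extended by zero. The second moment of a Wiener integral $\int v\,dB$ is
$$\|v\|^2=\frac12\iint|v_t-v_r|^2K(t-r)\,dr\,dt=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}\int|\xi|^{2s}|\hat v(\xi)|^2d\xi. \tag{1.1}$$
A measurable control is *admissible* if $\|a\|<\infty$. This allows jumps. Local optimality refers to the complete metric
$$\mathrm d(c,c')=\|a-a'\|+\|u-u'\|_{L^1}.$$

**Main contributions.** We first show that this is the natural class of controls. Let $\varrho$ be a smooth, compactly supported probability density, and let $x^\delta$ solve the state equation with $B$ replaced by $B^\delta=\varrho_\delta*B$.

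**Theorem 1.1 (Well-posedness).** *Let $c$ be admissible. As $\delta\to0$, $x^\delta$ converges in $L^\ell(\Omega,C([0,T]))$ for all $\ell<\infty$. The limit $x$ does not depend on $\varrho$, is continuous in $c$, and solves $dx=b\,dt+V(x)\,d\mathbf Z$ for a geometric rough path $\mathbf Z$ above $Z=\int_0^\cdot a\,dB$. If $\|a\|=\infty$, the approximations are not tight even for $dx=a\,dB$.*

Given multipliers $\mathfrak p=(\mathfrak p_0,\dots,\mathfrak p_{m'})$, the Hamiltonian is $\mathsf H(t,x,c,p)=p^\top b+\mathfrak p_0f$. Let $X_{r,t}$ be the flow of the state equation. Define
$$\varphi_t(x)=\mathfrak p_0\int_t^Tf(r,X_{t,r}(x),c_r)\,dr+\Big(\mathfrak p_0g+\sum_{i\geq1}\mathfrak p_ih_i\Big)(X_{t,T}(x)),$$
and set $p_t=\nabla\varphi_t(x_t)$ and $P_t=\nabla^2\varphi_t(x_t)$. As limits of their mollified versions, these processes solve the pathwise adjoint equations
$$dp=-\nabla_x\mathsf H\,dt-\sum_j\nabla V_j^\top p\,d\mathbf Z^j,$$
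$$dP=-(\nabla_xb^\top P+P\nabla_xb+\nabla_x^2\mathsf H)\,dt-\sum_j\big(\nabla V_j^\top P+P\nabla V_j+\nabla_x^2(p^\top V_j)\big)d\mathbf Z^j .$$
Their terminal values are the gradient and Hessian of $\mathfrak p_0g+\sum_{i\ge1}\mathfrak p_ih_i$ at $x_T$. The central object is the continuous and generally nonsymmetric matrix
$$Q^{ij}_t=\mathbb E\big[V_i^\top P_tV_j+p_t^\top(\nabla V_j)V_i\big],$$
with the vector fields evaluated at $x_t$. For complex matrices we write $\langle y,z\rangle=\operatorname{tr}(y^*z)$.

**Theorem 1.2 (PMP with control in the diffusion).** *Let $c=(a,u)$ be locally optimal for (OCP). There is $\mathfrak p\ne0$, with $\mathfrak p_0\in\{-1,0\}$, such that the following hold.*

*(i) **Maximality condition.** For almost every $t$,*
$$u_t\in\operatorname*{arg\,max}_{v\in U}\ \mathbb E[\mathsf H(t,x_t,(a_t,v),p_t)].$$

*(ii) **Loop condition.** For every $t\in[0,T]$ and every $\psi:\mathbb R/\mathbb Z\to A$ of bounded variation, with Fourier coefficients $\hat\psi_n$,*
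$$\mathcal L(Q_t,\psi):=\sum_{n\ge1}n^{1-2H}\operatorname{Re}\big(e^{-i\pi s}\langle\hat\psi_n,Q_t\hat\psi_n\rangle\big)\le0 .\tag{1.2}$$
*In particular, $\langle y,Q_ty\rangle\le0$ for all $y\in A-A$.*

*If $A$ is convex, let $A_0=\operatorname{span}(A-A)$ and let $\sigma^y_l$ be the $l$-th column of $Vy$. Then, in addition:*

*(iii) **Sector condition.** Condition (ii) is equivalent to the following inequality for all $t$ and all $y,y'\in A_0$:*
$$\Big|\sum_{l=1}^d\mathbb E\big[p_t^\top[\sigma^y_l,\sigma^{y'}_l](x_t)\big]\Big|\le-\tan(\pi H)\big(\langle y,Q_ty\rangle+\langle y',Q_ty'\rangle\big).\tag{1.3}$$

*(iv) **Variational inequality.** For every admissible $\bar a$,*
$$\int_0^T\langle\mathbb E\nabla_a\mathsf H,\bar a_t-a_t\rangle\,dt+\mathcal D_c(\bar a-a)\le0 .$$
*Here $\mathcal D_c(\alpha)=\lim_{\delta\to0}\mathbb E\int_0^T(p^\delta_t)^\top V(x^\delta_t)\alpha_t\,dB^\delta_t$, which is computed in (3.5).*

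The next result shows that (1.3) plays the role of Legendre's condition in Tonelli's theory. In particular, its constant is exact.

**Theorem 1.3 (Sharpness).** *Let $A$ be convex, fix $u$, and take $\mathfrak p=(-1,0,\dots,0)$. The map $a\mapsto J(a,u)$ on admissible controls is sequentially weakly lower semicontinuous for $\|\cdot\|$ if and only if (1.3) holds along every admissible $a$.*

*If this is the case and $J(a,u)\to\infty$ as $\|a\|\to\infty$, then $J(\cdot,u)$ attains its minimum over the admissible controls with values in any given nonempty compact subset of $A$.*

Deterministic optimal controls can switch infinitely often in finite time, as in Fuller's problem. With two noise modes, strictness in (1.2) excludes this.

**Theorem 1.4 (No chattering).** *Let $A=\{y_0,y_1\}$ and suppose that there is no terminal constraint. Let $(a,u)$ be locally optimal, take $\mathfrak p_0=-1$, and set*
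$$q_t=-\langle y_1-y_0,Q_t(y_1-y_0)\rangle\ge0 .$$
*On every compact interval contained in $\{t\in(0,T):q_t>0\}$, the control $a$ agrees almost everywhere with a function having finitely many jumps.*

**Connections to classical optimal control.**

- *Peng's condition.* For Brownian noise, a second-order term is added to the Hamiltonian. Here it has a sign by itself, and an optimal $a$ may even minimize the Hamiltonian (Section 7).
- *Goh's condition.* The bracket in (1.3) is the one in Goh's condition for singular deterministic controls, which is also found by oscillating variations [1]. Formally, the bracket becomes unconstrained as $H\to\frac12$ and must vanish as $H\to0$.
- *Diffusion creation.* Hairer and Li [14] showed that a fast Markov coefficient in front of fBm creates a diffusion, whose generator involves the power $1-2H$ of the fast generator. Formula (1.2) is the analogous expression for a rotation of the circle. We follow them in defining solutions by mollification, but we do not use their limit theorem.
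- *Switching costs.* Total variation and fractional perimeter have been added to the cost as regularizers [7, 3]. In Theorem 1.4, a fractional perimeter arises from the dynamics.

**Sketch of proof and paper outline.** Section 2 studies the norm (1.1). Section 3 lifts $\int a\,dB$ to a rough path and derives an exact formula for cost differences by Gaussian integration by parts. The singular part of this formula is a one-sided fractional derivative, with symbol proportional to $(-i\xi)^{1-2H}$. The phase of this symbol is the source of (1.3). Sections 4, 5 and 6 deduce Theorems 1.2, 1.3 and 1.4. Section 7 gives examples, and Section 8 concludes.

## 2. Preliminaries

Let $\mathbb H=\{v\in L^2(\mathbb R):\|v\|<\infty\}$, and let $(\cdot,\cdot)$ be the inner product associated with $\|\cdot\|$. The functions vanishing outside $[0,T]$ form a Hilbert space $\mathbb H_T$, which embeds compactly in $L^2$. For $v\in\mathbb H_T$, define a measure on $[0,T]$ by
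$$\mu_v(dt)=\Big(1+\int|v_t-v_r|^2K(t-r)\,dr\Big)dt .$$
Its mass is at most $T+2\|v\|^2$. Constants $C$ may depend on the data, on upper bounds for $\|v\|_\infty+\|v\|$ for the functions involved, and on upper bounds for the masses of the measures involved.

### 2.1 The space of integrands

**Lemma 2.1.** *Let $v,w\in\mathbb H_T$ be bounded, and let $I\subset[0,T]$ be an interval.*

*(a) $\|v1_I\|\le C\min(\|v\|,\mu_v(I)^H)$.*

*(b) Hilbert space valued functions $v^j$ with disjoint supports satisfy $\|\sum_jv^j\|^2\le2\sum_j\|v^j\|^2$.*

*(c) Every set $D$ of finite measure satisfies $|D|^{2H}\le C\|1_D\|^2$.*

*(d) The kernel $F_I(r,t)=v_r\otimes w_t\,1_{\{r<t\}\cap I^2}$ satisfies*
$$\|F_I\|_{\mathbb H_T\otimes\mathbb H_T}\le C\min\big((\mu_v+\mu_w)(I)^{2H},\ \|v\|^{1/2},\ \|w\|^{1/2}\big).$$

*Proof.* (a) By (1.1),
$$\|v1_I\|^2\le\frac12\iint_{I^2}|v_t-v_r|^2K(t-r)\,dr\,dt+C\int_I|v_t|^2\operatorname{dist}(t,\partial I)^{-2s}dt.\tag{2.1}$$
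This is at most $\mu_v(I)+C|I|^{2H}\le C\mu_v(I)^{2H}$. It is also at most $C\|v\|^2$, by the fractional Hardy inequality $\int|v_t|^2|t-t_0|^{-2s}dt\le C\|v\|^2$.

(b) For each $(r,t)$, at most two of the differences $v^j_t-v^j_r$ are nonzero.

(c) For $t\in D$, we have $\int_{D^c}K(t-r)\,dr\ge\int_{|\tau|>|D|/2}K$. Integrate over $D$.

(d) Let $\mu=\mu_v+\mu_w$. Cut $I$ into $2^n$ consecutive intervals $I_{n,j}$ of equal $\mu$-mass. In $L^2$,
$$F_I=\sum_{n\ge1}\sum_jv1_{I_{n,2j-1}}\otimes w1_{I_{n,2j}}.$$
By (a) and (b), the $n$-th term has squared tensor norm at most $C2^n(2^{-n}\mu(I))^{4H}$. Taking the geometric mean of the two bounds in (a) for $v$ gives instead $C\|v\|2^{n(1-3H)}$, and likewise for $w$. The series of norms converge because $3H>1$. ∎

For a finite measure $\mu$ on $[0,T]$, set
$$\Theta_\mu(t)=\int_0^T\mu([r\wedge t,r\vee t])^HK(t-r)\,dr.$$

**Lemma 2.2.** *For measurable $D\subset[0,T]$, we have $\int_D\Theta_\mu\le C|D|^{2H}$. If $a^n\to a$ in $\mathbb H_T$ and $|D_n|\to0$, then $\int_{D_n}\Theta_{\mu_{a^n}}=o(|D_n|^{2H})$.*

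*Proof.* Since $H>\frac13$, we can fix $\gamma\in(2s,H)$. Let $L\ge1$, and let $M_L$ be the largest mass of an interval of length $L|D|$. Fubini's theorem gives $\int\mu([t,t+\tau])\,dt\le C\tau$. For $0<\tau\le L|D|$, Hölder's inequality therefore gives
$$\int_D\mu([t,t+\tau])^Hdt\le CM_L^{H-\gamma}|D|^{1-\gamma}\tau^\gamma .$$
For larger $\tau$, the left side is at most $C|D|$. The same bounds hold for $[t-\tau,t]$. Integrating against $K$,
$$\int_D\Theta_\mu\le C\big(M_L^{H-\gamma}L^{\gamma-2s}+L^{-2s}\big)|D|^{2H}.$$
This proves the first claim. For the second, note that $\mu_{a^n}(I)\le2\mu_a(I)+4\|a^n-a\|^2$. Hence $M_L\to0$ for each fixed $L$, and we then let $L\to\infty$. ∎

In particular, the functions $\Theta_\mu$ are uniformly integrable. If the $\mu_n$ have bounded masses and the $v^n$ are uniformly bounded, then
$$v^n\to0\text{ in measure}\quad\Longrightarrow\quad\int|v^n|\Theta_{\mu_n}\to0.\tag{2.2}$$

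### 2.2 The one-sided covariance form

For $v,w\in\mathbb H$, define
$$\Lambda(v,w)=-\int_0^\infty K(\tau)\int\langle v_r,w_{r+\tau}-w_r\rangle\,dr\,d\tau .$$
The inner integral equals $\frac1{2\pi}\int\langle\hat v,\hat w\rangle(e^{i\xi\tau}-1)\,d\xi$, and $\int_0^\infty K(\tau)|e^{i\xi\tau}-1|\,d\tau=C|\xi|^{2s}$. Thus the outer integral converges absolutely and $|\Lambda(v,w)|\le C\|v\|\|w\|$.

For $\operatorname{Re}z\ge0$, we have $\int_0^\infty(1-e^{-z\tau})\tau^{-1-2s}d\tau=\Gamma(1-2s)z^{2s}/(2s)$. Taking $z=-i\xi$ gives
$$\Lambda(v,w)=\frac1{2\pi}\int\langle\hat v,\hat w\rangle\,\mathsf m(\xi)\,d\xi,\qquad \mathsf m(\xi)=\tfrac12\Gamma(2H+1)|\xi|^{2s}e^{-i\pi s\operatorname{sgn}\xi}.\tag{2.3}$$
For real functions, it follows that $\Lambda(v,w)+\Lambda(w,v)=(v,w)$.

Write $\check\varrho(t)=\varrho(-t)$. Each component of $\dot B^\delta$ has covariance function $R_\delta=(\varrho_\delta*\check\varrho_\delta*\frac12|\cdot|^{2H})''$. This function is even, satisfies $|R_\delta|\le CK$, and converges to $-K$ away from $0$. Its odd primitive vanishes at infinity, so $\int_0^\infty R_\delta=0$. Therefore
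$$\Lambda_\delta(v,w):=\iint_{r<t}\langle v_r,w_t\rangle R_\delta(t-r)\,dr\,dt=\int_0^\infty R_\delta(\tau)\int\langle v_r,w_{r+\tau}-w_r\rangle\,dr\,d\tau ,$$
and
$$|\Lambda_\delta(v,w)|\le C\|v\|\|w\|,\qquad\Lambda_\delta(v,w)\to\Lambda(v,w).\tag{2.4}$$

A matrix function $G$ on $[0,T]$ is *$\mu$-regular* if $|G_t|\le C$ and $|G_t-G_r|\le C\mu([r,t])^H$ for $r\le t$.

**Lemma 2.3 (Multipliers).** *Let $G$ be $\mu$-regular and let $v,w\in\mathbb H_T$ be bounded. Suppose that $v$ vanishes outside an interval $I\subset[0,T]$, and set $M=\sup_I|G|$. Then*
$$\|Gv\|^2\le2M^2\|v\|^2+CM\int|v|^2\Theta_\mu,\tag{2.5}$$
$$|\Lambda(v,Gw)-\Lambda(G^*v,w)|\le C\|w\|_\infty\int|v|\Theta_\mu.\tag{2.6}$$

*Proof.* For $r,t\in I$, use $|G_tv_t-G_rv_r|\le M|v_t-v_r|+|G_t-G_r||v_t|$ and $|G_t-G_r|^2\le2M|G_t-G_r|$. If either point lies outside $I$, the first term alone suffices. This gives (2.5).

The difference in (2.6) equals $-\iint_{r<t}\langle v_r,(G_t-G_r)w_t\rangle K(t-r)\,dr\,dt$, which gives the stated bound. ∎

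**Lemma 2.4 (Localization).**

*(a) Let $v,w\in\mathbb H$ be bounded. Suppose that $v$ vanishes outside $D$, and that $w$ is constant on an interval containing the $\rho$-neighborhood of $D$. Then*
$$|\Lambda(v,w)|+|\Lambda(w,v)|\le C\|v\|_\infty\|w\|_\infty|D|\rho^{-2s}.$$

*(b) Let $w\in\mathbb H_T$ be bounded. For almost every $t\in(0,T)$, we have $\|(w-w_t)1_I\|=o(|I|^H)$ as intervals $I\ni t$ shrink. For such $t$ and fixed $j$, let $v^\varepsilon$ be uniformly bounded and supported in $[t,t+j\varepsilon]$, with $\|v^\varepsilon\|=O(\varepsilon^H)$. Then*
$$|\Lambda(w,v^\varepsilon)|+|\Lambda(v^\varepsilon,w)|=o(\varepsilon^{2H}).$$

*Proof.* (a) The inner integral defining $\Lambda(v,w)$ vanishes for $\tau<\rho$, and is otherwise at most $2\|v\|_\infty\|w\|_\infty|D|$. The inner integral for $\Lambda(w,v)$ equals $\int\langle w_{r-\tau}-w_r,v_r\rangle\,dr$, so the same argument applies.

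(b) Take a Lebesgue point of both $w$ and the density of $\mu_w$, and apply (2.1) to $w-w_t$. The first term is $O(|I|)$. The second is $o(|I|^{2H})$, by rescaling and dominated convergence in measure. This proves the first claim.

Now let $I=[t-L\varepsilon,t+L\varepsilon]$ with $L>2j$, and split $w=(w-w_t)1_I+\bar w$. The first part contributes $o(\varepsilon^{2H})$. Since $\bar w$ is constant on $I$, part (a) bounds its contribution by $CjL^{-2s}\varepsilon^{2H}$. Let $\varepsilon\to0$ and then $L\to\infty$. ∎

## 3. Rough differential equations and cost differences

We append the running cost to the state as a coordinate $x^0$, and keep the notation $x,b,V,X$. With $\Phi=\mathfrak p_0(x^0+g)+\sum_{i\geq 1}\mathfrak p_ih_i$, we now write
$$\varphi_t=\Phi\circ X_{t,T},\qquad\mathcal J(c)=\mathbb E\,\Phi(x_T).$$
Vector fields act as derivations, so that $Q^{ij}_t=\mathbb E[V_iV_j\varphi_t(x_t)]$. In this section, controls may take values in the convex hull of $A\times U$.

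### 3.1 The rough path above the Wiener integral

Fix $\nu\in(1/H,3)$. For a rough path $\mathbf Z=(Z,\mathbb Z)$, set
$$|\mathbf Z|_I^\nu=\|Z\|^\nu_{\nu\text{-var},I}+\|\mathbb Z\|^{\nu/2}_{\nu/2\text{-var},I}.$$
The greedy partition cuts $[0,T]$ into successive intervals with $|\mathbf Z|_I=1$, followed by a last interval with $|\mathbf Z|_I\le1$. Let $\mathcal N(\mathbf Z)$ be the number of intervals. Let $\mathbf Z^\delta$ be the canonical lift of the Lipschitz path $\int_0^\cdot a\,dB^\delta$.

**Proposition 3.1.** *Let $a\in\mathbb H_T$ be bounded. In probability and in the $\nu$-variation metric, $\mathbf Z^\delta$ converges to a limit $\mathbf Z=\mathbf Z^0$ that does not depend on $\varrho$. The limit is continuous in $a$, in the same sense, along uniformly bounded sequences. For all $\ell<\infty$, uniformly in $\delta\in[0,1]$,*
$$\big\||\mathbf Z^\delta|_I\big\|_{L^\ell}\le C_\ell\,\mu_a(I)^H,\qquad\mathbb E\,e^{\ell\mathcal N(\mathbf Z^\delta)}\le C_\ell.\tag{3.1}$$

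*Proof.* **Moments.** Let $a^i$ be the rows of $a$, and let $F_I$ be the kernel of Lemma 2.1(d) for $(a^i,a^j)$. In terms of multiple Wiener integrals,
$$Z^{\delta,i}_I=I_1(\check\varrho_\delta*(a^i1_I)),\qquad\mathbb Z^{\delta,ij}_I=I_2(\check\varrho_\delta^{\otimes2}*F_I)+\Lambda_\delta(a^i1_I,a^j1_I).$$
Mollification is a contraction for $\|\cdot\|$ and for the tensor norm, and it converges strongly to the identity. By Lemma 2.1 and (2.4), the two levels converge in $L^2$ to limits independent of $\varrho$. Their $L^2$ norms are at most $C\mu_a(I)^H$ and $C\mu_a(I)^{2H}$. Hypercontractivity extends these bounds to every $L^\ell$.

Reparametrize $I$ by normalized $\mu_a$-mass and dilate the rough path by $\mu_a(I)^{-H}$. Kolmogorov's criterion for rough paths [11, Theorem 3.1] then gives the first bound in (3.1).

**Convergence.** Consider two such lifts, for $(a,\delta)$ and $(a',\delta')$. Let $\eta$ be the supremum over $I$ of the $L^2$ distances between their levels, and let $\mu=\mu_a+\mu_{a'}$. For $\kappa\in(0,1)$, the distance at level $i=1,2$ is at most $C\eta^\kappa\mu(I)^{iH(1-\kappa)}$. Choose $\kappa$ with $H(1-\kappa)>1/\nu$. After the time change given by $\mu$, Kolmogorov's criterion for distances [11, Theorem 3.3] bounds the rough path distance by $C\eta^\kappa$ in $L^\ell$.

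If $a=a'$, then $\eta\to0$ as $\delta,\delta'\to0$. Indeed, we have convergence for each $I$, and Chen's relation and the moment bounds give equicontinuity in the endpoints. If $\delta=\delta'$, then bilinearity, Lemma 2.1 and (2.4) give $\eta\le C\|a-a'\|^{1/2}$. This proves convergence and continuity.

**The greedy partition.** We use the argument of Cass, Litterer and Lyons [8]. Shifting $B$ by a Cameron–Martin path of norm at most $R$ adds a path $z$ to $Z^\delta$. For a partition $(I_j)$ and real numbers $\lambda_j$, Lemma 2.1 and Hölder's inequality give
$$\Big|\sum_j\lambda_jz_{I_j}\Big|\le R\Big\|\sum_j\lambda_ja1_{I_j}\Big\|\le CR\Big(\sum_j\lambda_j^2\mu_a(I_j)^{2H}\Big)^{1/2}\le CR\|\lambda\|_{\ell^{1/s}}.$$
By duality, $\|z\|_{\nu'\text{-var}}\le CR$ for $\nu'=1/(1-s)<2$. This is the exponent known for fBm itself [10].

Since $1/\nu+1/\nu'>1$, Young's inequality bounds the shifted rough path on $I$ by $C(|\mathbf Z^\delta|_I+\|z\|_{\nu'\text{-var},I})$. On each full greedy interval of the shifted path, one of these two terms is bounded below. By superadditivity, the shifted path satisfies
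$$\mathcal N\le C\big(1+|\mathbf Z^\delta|^\nu_{[0,T]}+R^{\nu'}\big).$$
For a large constant $L$, the event $\{|\mathbf Z^\delta|_{[0,T]}\le L\}$ has probability at least $\frac12$. Borell's inequality applied to this event gives $\mathbb P(\mathcal N>C(1+R^{\nu'}))\le e^{-R^2/2}$. As $\nu'<2$, the second bound in (3.1) follows for $\delta>0$.

The same proof applies to the greedy partition at level $\frac12$. Along an almost surely convergent subsequence, its size eventually bounds $\mathcal N(\mathbf Z)-1$. Fatou's lemma now gives (3.1) for $\delta=0$. ∎

### 3.2 Bounds on the flow

**Proposition 3.2.** *The flows $X^\delta$ converge to a flow $X=X^0$, in the sense that $\sup_{r\le t}\|X^\delta_{r,t}-X_{r,t}\|_{C_b^2}\to0$ in every $L^\ell$. The limit is continuous in $c$ in the same sense. Uniformly in $\delta\in[0,1]$, the variable $\sup_{r\le t}\|X^\delta_{r,t}-\mathrm{id}\|_{C^2_b}$ has bounded moments, and*
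$$\big\|\|X^\delta_{r,t}-\mathrm{id}\|_{C_b^2}\big\|_{L^\ell}\le C_\ell\,\mu_a([r,t])^H.\tag{3.2}$$

*Proof.* Let $\Xi$ be the flow of $dy=V(y)\,d\mathbf Z$ for a geometric rough path $\mathbf Z$. We use two standard facts [13, Section 11.2]. For every $j$, the maps $\Xi_{r,t}^{\pm1}-\mathrm{id}$ are bounded in $C_b^j$ in terms of $|\mathbf Z|_{[r,t]}$. They also depend continuously on $\mathbf Z$ in $C_b^j$, uniformly in $r,t$.

If $\lambda=|\mathbf Z|_{[r,t]}\le1$, then $\|\Xi_{r,t}-\mathrm{id}\|_{C_b^j}\le C\lambda$. To see this, dilate $\mathbf Z$ to unit norm, treat the resulting factor $\lambda$ in front of $V$ as a constant state variable, and apply the mean value theorem in $\lambda$.

Set $X_{r,t}=\Xi_{r,t}\circ Y_{r,t}$, where $Y_{r,\cdot}$ is the flow started at time $r$ of
$$\dot y=\nabla\Xi_{r,t}(y)^{-1}\,b(t,\Xi_{r,t}(y),c_t).$$
For Lipschitz $Z$, this gives the classical flow of $dx=b\,dt+V\,dZ$. The vector field above is bounded in $C_b^3$. As an element of $L^1([0,T],C_b^2)$, it is continuous in $(\mathbf Z,c)$. By Gronwall's lemma, $X$ is continuous in $(\mathbf Z,c)$, and
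$$\|X_{r,t}-\mathrm{id}\|_{C_b^2}\le C(|\mathbf Z|_{[r,t]}+t-r)\quad\text{whenever }|\mathbf Z|_{[r,t]}\le1.$$
Composing along the greedy partition bounds the left side by $Ce^{C\mathcal N(\mathbf Z)}$ on every interval. Hence it is always at most $Ce^{C\mathcal N(\mathbf Z)}(|\mathbf Z|_{[r,t]}+t-r)$. Proposition 3.1 and Hölder's inequality give the moment bounds. These upgrade convergence in probability to convergence in $L^\ell$. ∎

*Proof of Theorem 1.1.* The first part follows from Propositions 3.1 and 3.2. If $\|a\|=\infty$, the centered Gaussian variable $\int a\,dB^\delta$ has second moment $\|\check\varrho_\delta*a\|^2$. This tends to infinity by (1.1) and Fatou's lemma. ∎

### 3.3 An exact formula for cost differences

For $r\le t$, define
$$Q^{ij}_{r,t}=\mathbb E\big[V_i\big((V_j\varphi_t)\circ X_{r,t}\big)(x_r)\big],\qquad\text{so that }Q_{t,t}=Q_t.$$
Since $\varphi_r=\varphi_t\circ X_{r,t}$, the chain rule expresses both $Q_{r,t}$ and $Q_r$ through $\nabla\varphi_t(x_t)$, $\nabla^2\varphi_t(x_t)$ and the derivatives of $X_{r,t}$ of order at most two. Both expressions reduce to $Q_t$ when $X_{r,t}$ is replaced by the identity. Thus (3.2) and Hölder's inequality give
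$$|Q_{r,t}|\le C,\qquad|Q_{r,t}-Q_t|+|Q_r-Q_t|\le C\mu_a([r,t])^H.\tag{3.3}$$
The same bounds hold for the mollified kernels $Q^\delta$. By Proposition 3.2,
$$Q^\delta_{r,t}\to Q_{r,t},\quad\text{and }Q_{r,t}\text{ is continuous in }c,\quad\text{both uniformly in }r\le t.\tag{3.4}$$

For bounded $\alpha\in\mathbb H_T$, set
$$\mathcal D_c(\alpha)=\Lambda(a,Q\alpha)+\Lambda(Q^\top\alpha,a)+\int_0^T\langle S_t,\alpha_t\rangle\,dt,\tag{3.5}$$
where $(Q\alpha)_t=Q_t\alpha_t$ and
$$S_t=-\int_0^t(Q_{r,t}-Q_t)^\top a_rK(t-r)\,dr-\int_t^T(Q_{t,r}-Q_t)a_rK(r-t)\,dr.$$
By (3.3), $|S|\le C\Theta_{\mu_a}$. Hence (3.5) is well defined by Lemmas 2.2 and 2.3.

**Proposition 3.3.** *The map $(c,\alpha)\mapsto\mathcal D_c(\alpha)$ is continuous along uniformly bounded sequences. For two controls $c^0,c^1$, let $c^\theta=c^0+\theta(c^1-c^0)$. Then*
$$\mathcal J(c^1)-\mathcal J(c^0)=\int_0^1\Big(\int_0^T\mathbb E[\nabla_c\mathsf H(t,x^\theta_t,c^\theta_t,p^\theta_t)]\cdot(c^1_t-c^0_t)\,dt+\mathcal D_{c^\theta}(a^1-a^0)\Big)d\theta.\tag{3.6}$$

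*Proof.* The first two terms of (3.5) are continuous by (2.2), (2.5) and (3.4). In the last term, the region $|t-r|<\eta$ contributes at most $C\eta^{H-2s}$, because $\int_0^T\mu_a([t,t+\tau])^Hdt\le C\tau^H$. The contribution of the remaining region is continuous by (3.4).

To prove (3.6), fix $\delta>0$ and put $\alpha=a^1-a^0$. Differentiate the mollified cost in $\theta$. This gives the Hamiltonian term in (3.6), plus
$$\sum_j\int_0^T\mathbb E\big[V_j\varphi_t(x_t)\,\alpha^j_t\cdot\dot B^\delta_t\big]dt.\tag{3.7}$$
Here and below we omit the indices $\theta$ and $\delta$ on the state and the flow.

The variable $V_j\varphi_t(x_t)$ is a continuously differentiable function of the path $\dot B^\delta$. It and its derivative grow at most exponentially in $\|\dot B^\delta\|_\infty$. A perturbation at a time $r<t$ changes $x_t$, and one at a time $r>t$ changes $\varphi_t$. The derivative therefore has density
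$$\sum_ia^i_r\,V_i\big((V_j\varphi_t)\circ X_{r,t}\big)(x_r)\quad(r<t),\qquad\sum_ia^i_r\,V_j\big((V_i\varphi_r)\circ X_{t,r}\big)(x_t)\quad(r>t).$$
Gaussian integration by parts turns (3.7) into
$$\iint_{r<t}\big(\langle a_r,Q^\delta_{r,t}\alpha_t\rangle+\langle\alpha_r,Q^\delta_{r,t}a_t\rangle\big)R_\delta(t-r)\,dr\,dt.$$

Replace $Q^\delta_{r,t}$ by $Q^\delta_t$ in the first term and by $Q^\delta_r$ in the second. The result is $\Lambda_\delta(a,Q^\delta\alpha)+\Lambda_\delta((Q^\delta)^\top\alpha,a)$. By (2.4), (2.5) and (3.4), it converges to the first two terms of (3.5).

The replacement error has an integrand bounded by the integrable function $C\mu_a([r,t])^HK(t-r)$. By dominated convergence, it tends to $\int\langle S,\alpha\rangle$. All bounds are uniform in $\theta$, so we may integrate in $\theta$ and let $\delta\to0$. ∎

When $c^1\to c^0$, we have $c^\theta\to c^0$ uniformly in $\theta$. The corresponding limits below are therefore uniform in $\theta$.

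## 4. The Pontryagin Maximum Principle

### 4.1 Needle-like variations

**Lemma 4.1.** *Let $c=(a,u)$ be admissible, and let $\Delta=\mathcal J(c^\varepsilon)-\mathcal J(c)$ for one of the following variations.*

*(a) Replace $u$ by a fixed $v\in U$ on $[t,t+\varepsilon]$. For almost every $t$,*
$$\Delta=\varepsilon\,\mathbb E\big[\mathsf H(t,x_t,(a_t,v),p_t)-\mathsf H(t,x_t,c_t,p_t)\big]+o(\varepsilon).$$

*(b) For convex $A$ and admissible $\bar a$, replace $a$ by $a+\varepsilon(\bar a-a)$. Then $\Delta/\varepsilon$ converges to the left side of Theorem 1.2(iv).*

*(c) Fix a loop $\psi$ as in (1.2) and $j\in\mathbb N$. Replace $a_r$ by $\psi((r-t)/\varepsilon)$ on $I=[t,t+j\varepsilon]$. Let $\alpha=a^\varepsilon-a$ and $w=(\psi-a_t)1_{[0,j]}$. For almost every $t$,*
$$\|\alpha\|^2=\varepsilon^{2H}\|w\|^2+o(\varepsilon^{2H}),\qquad\Delta=\varepsilon^{2H}\Lambda(w,Q_tw)+o(\varepsilon^{2H}).$$

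*Proof.* (a) In (3.6), replacing $(x^\theta,p^\theta)$ by $(x,p)$ costs $o(\varepsilon)$. Integrate in $\theta$ and apply Lebesgue's differentiation theorem.

(b) This follows from (3.6) and the continuity in Propositions 3.2 and 3.3.

(c) Let $t$ be as in Lemma 2.4(b) for $a$, and set $w^\varepsilon_r=w_{(r-t)/\varepsilon}$. Then $\|w^\varepsilon\|=\varepsilon^H\|w\|$ and
$$\|\alpha-w^\varepsilon\|=\|(a-a_t)1_I\|=o(\varepsilon^H).$$
In particular $c^\varepsilon\to c$. If $Q^\theta$ denotes the matrix associated with $c^\theta$, then $\sup_{r\in I}|Q^\theta_r-Q_t|\to0$. By (2.5) and Lemma 2.2,
$$\|Q^\theta\alpha-Q_tw^\varepsilon\|+\|(Q^\theta)^\top\alpha-Q_t^\top w^\varepsilon\|=o(\varepsilon^H).$$

In (3.6), the Hamiltonian term is $O(\varepsilon)$. The term containing $S$ is $o(\varepsilon^{2H})$ by Lemma 2.2. The remaining integrand is
$$\Lambda(a+\theta\alpha,Q^\theta\alpha)+\Lambda((Q^\theta)^\top\alpha,a+\theta\alpha).$$
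The contributions of $a$ are $o(\varepsilon^{2H})$ by Lemma 2.4(b). By scaling, the rest equals $2\theta\varepsilon^{2H}\Lambda(w,Q_tw)+o(\varepsilon^{2H})$. Integrate in $\theta$. ∎

**Lemma 4.2.** *Let $Q$ and $y$ be constant matrices, and let $w=(\psi-y)1_{[0,j]}$. Then*
$$\lim_{j\to\infty}j^{-1}\Lambda(w,Qw)=\Gamma(2H+1)(2\pi)^{2s}\mathcal L(Q,\psi).$$

*Proof.* The function $w$ is bounded and has total variation $O(j)$. Hence $j^{-1}\int\langle w_r,Q(w_{r+\tau}-w_r)\rangle\,dr$ is bounded by $C\min(\tau,1)$. For fixed $\tau$, it converges to the average over one period, which is
$$\sum_{n\ne0}\langle\hat\psi_n,Q\hat\psi_n\rangle(e^{2\pi in\tau}-1).$$
Integrate against $-K$, using dominated convergence and $|\hat\psi_n|\le C/|n|$. The limit is $\sum_{n\neq0}\mathsf m(2\pi n)\langle\hat\psi_n,Q\hat\psi_n\rangle$. The terms for $n$ and $-n$ are conjugate, which gives the formula. ∎

### 4.2 Proof of Theorem 1.2

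The variations in Lemma 4.1 have different scales. To obtain a common multiplier, we use Ekeland's penalization of the constraint together with the Borwein–Preiss principle [4, Theorem 2.5.2], in the following form.

*Let $F\ge0$ be continuous on a complete metric space. Let $\mathsf g\ge0$ be a continuous function of two points that vanishes on the diagonal, and suppose that $\mathsf g(z_n,z_n')\to0$ implies $\mathrm d(z_n,z_n')\to0$. If $F(z)\le\kappa^2$, there are points $z^\kappa,z_0,z_1,\dots$ with $\mathsf g(z,z^\kappa)\le\kappa$ and $\mathsf g(z_i,z^\kappa)\le\kappa$, such that $z^\kappa$ minimizes $F+\kappa\sum_{i\ge0}2^{-i}\mathsf g(\cdot,z_i)$.*

**Step 1: Penalization.** Work on a closed ball around $c$ in which $c$ is optimal. Take
$$F(c')=\Big(\big[(J(c')-J(c)+\kappa^2)^+\big]^2+|\mathbb Eh(x'_T)|^2\Big)^{1/2},\qquad\mathsf g(c',c'')=\|a'-a''\|^2+\|u'-u''\|_{L^1}.$$
Then $F>0$ on the ball and $F(c)=\kappa^2$. We obtain controls $c^\kappa\to c$, which are interior to the ball for small $\kappa$.

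Up to a constant, the part of the penalty that depends on $a'$ is $2\kappa\|a'-\tilde a\|^2$. Here $\tilde a=\sum_i2^{-i-1}a_{(i)}$, where the $a_{(i)}$ are the first components of the points $z_i$. The function $\tilde a$ is bounded and satisfies $\|\tilde a-a^\kappa\|\le\sqrt\kappa$.

Define the unit vector
$$\mathfrak p^\kappa=-F(c^\kappa)^{-1}\big((J(c^\kappa)-J(c)+\kappa^2)^+,\ \mathbb Eh(x^\kappa_T)\big).$$
Where it is positive, $F$ is a $C^1$ function of $(J,\mathbb Eh)$, and its gradient at $c^\kappa$ is $-\mathfrak p^\kappa$. Apply Lemma 4.1 at $c^\kappa$ to each component of $(J,\mathbb Eh)$. Minimality shows that, to leading order, the increase of $\mathcal J$ with multiplier $\mathfrak p^\kappa$ is at most the increase of the penalty.

**Step 2: Approximate conditions.** Variation (a) gives, for each $v\in U$ and almost every $t$,
$$\mathbb E\big[\mathsf H^\kappa(t,x^\kappa_t,(a^\kappa_t,v),p^\kappa_t)-\mathsf H^\kappa(t,x^\kappa_t,c^\kappa_t,p^\kappa_t)\big]\le2\kappa\operatorname{diam}U.\tag{4.1}$$
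For convex $A$, variation (b) gives (iv) at $(c^\kappa,\mathfrak p^\kappa)$, with right side $4\kappa^{3/2}\|\bar a-a^\kappa\|$.

For variation (c), Lemma 2.4(b) gives $(\alpha,a^\kappa-\tilde a)=o(\varepsilon^{2H})$ for almost every $t$. The penalty thus increases by $2\kappa\varepsilon^{2H}\|w\|^2+o(\varepsilon^{2H})$. Consequently, for almost every $t$ and all $j$,
$$\Lambda(w,Q^\kappa_tw)\le2\kappa\|w\|^2=4\kappa\Lambda(w,w).$$
By Lemma 4.2 and the continuity of $Q^\kappa$,
$$\mathcal L(Q^\kappa_t-4\kappa\,\mathrm{Id},\psi)\le0\quad\text{for every }t\in[0,T].\tag{4.2}$$

**Step 3: Passage to the limit.** Along a sequence $\kappa\to0$, the vectors $\mathfrak p^\kappa$ converge to a unit vector $\mathfrak p$ with $\mathfrak p_0\le0$, and $c^\kappa_t\to c_t$ for almost every $t$. Proposition 3.2 and (4.1), applied to a countable dense subset of $U$, give (i). Equations (3.4) and (4.2) give (1.2). Proposition 3.3 gives (iv). Rescaling $\mathfrak p$ makes $\mathfrak p_0\in\{-1,0\}$.

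**Step 4: Particular loops.** If a loop takes two values with difference $y$, every $\hat\psi_n$ with $n\ge1$ is a complex multiple of $y$. Since $\cos\pi s>0$, we get $\langle y,Q_ty\rangle\le0$.

Now let $A$ be convex, with relative interior point $a_*$. For small $\eta$, the loops $r\mapsto a_*+\eta\operatorname{Re}(ze^{2\pi ir})$ show that (1.2) implies
$$\operatorname{Re}\big(e^{-i\pi s}\langle z,Q_tz\rangle\big)\le0\quad\text{for all }z\in A_0+iA_0.\tag{4.3}$$
Conversely, (4.3) implies (1.2) term by term. For $z=y+iy'$, the left side of (4.3) is
$$\sin(\pi H)\big(\langle y,Q_ty\rangle+\langle y',Q_ty'\rangle\big)+\cos(\pi H)\big(\langle y,Q_ty'\rangle-\langle y',Q_ty\rangle\big).$$
The last difference equals $\sum_l\mathbb E[p_t^\top[\sigma_l^y,\sigma_l^{y'}](x_t)]$. Using both signs of $y'$ shows that (4.3) is equivalent to (1.3). ∎

## 5. Sharpness of the sector condition

Define the nonnegative Hermitian form
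$$\Lambda_+(v,w)=\frac1{2\pi}\int_0^\infty\xi^{2s}\langle\hat v,\hat w\rangle\,d\xi.$$
For real $v,w$, (2.3) gives
$$\Lambda(v,w)=\Gamma(2H+1)\operatorname{Re}\big(e^{-i\pi s}\Lambda_+(v,w)\big).\tag{5.1}$$

**Lemma 5.1 (A Gårding inequality).** *Let $Q^n$ be $\mu_n$-regular, with uniform constants and masses, and suppose that $Q^n$ satisfies (4.3) at all times. Let $\alpha^n$ be $A_0$-valued, bounded in $\mathbb H_T\cap L^\infty$, and convergent to $0$ in measure. Then $\limsup_n\Lambda(\alpha^n,Q^n\alpha^n)\le0$.*

*Proof.* We omit $n$ and compress $Q$ to $A_0+iA_0$ by orthogonal projection. The symbol $\xi^{2s}1_{\xi>0}$ is a linear combination of $\mathsf m$ and $\bar{\mathsf m}$. Hence $\Lambda_+(v,w)$ is a fixed linear combination of $\Lambda(v,w)$ and $\overline{\Lambda(w,v)}$. By (2.2) and (2.6), a regular multiplier can be moved across $\Lambda_+$ with error $o(1)$ whenever both arguments are bounded and tend to $0$ in measure.

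By (4.3), the Hermitian operator $M=e^{-i\pi s}Q+e^{i\pi s}Q^*$ is nonpositive. For fixed $\eta>0$, $G=(\eta-M)^{1/2}$ is a Lipschitz function of $M$, so it is regular. Therefore
$$2\operatorname{Re}\big(e^{-i\pi s}\Lambda_+(\alpha,Q\alpha)\big)=\Lambda_+(\alpha,M\alpha)+o(1)=\eta\Lambda_+(\alpha,\alpha)-\Lambda_+(G\alpha,G\alpha)+o(1).$$
The upper limit is at most $C\eta$. Let $\eta\to0$ and use (5.1). ∎

*Proof of Theorem 1.3.* Suppose that $a^n=a+\alpha^n$ converges weakly to $a$. Then $\alpha^n$ is bounded in $\mathbb H_T\cap L^\infty$ and tends to $0$ in $L^2$. Let $Q^{\theta,n}$ be the matrix associated with the admissible control $a+\theta\alpha^n$.

In (3.6), the Hamiltonian term tends to $0$, and so does the term containing $S$, by (2.2). By (2.5), $Q^{\theta,n}\alpha^n$ and $(Q^{\theta,n})^\top\alpha^n$ are bounded in $\mathbb H_T$. They therefore tend weakly to $0$, and their pairings with $a$ vanish in the limit. Using (2.6) and $\mathcal J=-J$, we obtain
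$$J(a,u)-J(a^n,u)=\int_0^12\theta\,\Lambda(\alpha^n,Q^{\theta,n}\alpha^n)\,d\theta+o(1).\tag{5.2}$$

**Sufficiency.** The integrand in (5.2) is bounded. If (1.3) holds along every control, Lemma 5.1 and Fatou's lemma give lower semicontinuity.

**Necessity.** Suppose that (4.3) fails for some $a$, $t$ and $z$. Choose a real $\chi\in C_c^\infty((0,T))$ with $\int\chi^2\operatorname{Re}(e^{-i\pi s}\langle z,Qz\rangle)>0$, and set
$$w^n_t=n^{-s}\chi_t\operatorname{Re}(ze^{int}).$$
This sequence is bounded in $\mathbb H_T$. For $v,v'\in\mathbb H$, dominated convergence in the Fourier variable gives
$$n^{-2s}\Lambda_+(ve^{in\cdot},v'e^{in\cdot})\to\int\langle v,v'\rangle,\qquad n^{-2s}\Lambda_+(ve^{-in\cdot},ve^{-in\cdot})\to0.$$
Since $\chi Qz\in\mathbb H$, these limits and the Cauchy–Schwarz inequality give $\Lambda_+(w^n,Qw^n)\to\frac14\int\chi^2\langle z,Qz\rangle$. By (5.1), $\Lambda(w^n,Qw^n)$ converges to some $\lambda>0$.

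Let $a_*$ be a relative interior point of $A$, and take
$$\alpha^n=n^{-s/2}(a_*1_{[0,T]}-a)+\eta w^n.$$
For large $n$, the control $a+\alpha^n$ takes values in $A$. It converges weakly to $a$, and $\limsup_n\|\alpha^n\|\le C\eta$. By (3.4), $\epsilon(\eta)=\limsup_n\sup_\theta\|Q^{\theta,n}-Q\|_\infty$ tends to $0$ with $\eta$. Equations (2.2), (2.5) and (5.2) give
$$\liminf_n\big(J(a,u)-J(a+\alpha^n,u)\big)\ge(\lambda-C\epsilon(\eta))\eta^2.$$
This is positive for small $\eta$, so lower semicontinuity fails.

**Existence.** Under the growth assumption, a minimizing sequence is bounded in $\mathbb H_T$. A subsequence converges weakly and almost everywhere. Its limit takes values in the same compact set and is a minimizer. ∎

## 6. Switching structure of optimal controls

For measurable subsets of $\mathbb R$, set $\mathcal I(E,F)=\int_E\int_FK(t-r)\,dr\,dt$ and
$$\operatorname{Per}(E;D)=\frac12\iint_{\mathbb R^2\setminus(D^c)^2}|1_E(t)-1_E(r)|K(t-r)\,dr\,dt.$$
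Let $\partial E$ be the closed set of points whose neighborhoods all meet both $E$ and $E^c$ in positive measure. We call $E$ *$\varepsilon$-minimal in $I$* if
$$\operatorname{Per}(E;D)\le(1+\varepsilon)\operatorname{Per}(F;D)\quad\text{whenever }E\triangle F\subset D\subset I.$$
It suffices to check this for $D=E\triangle F$, since enlarging $D$ adds the same quantity to both perimeters.

**Lemma 6.1.** *In the setting of Theorem 1.4, let $E=\{t\in[0,T]:a_t=y_1\}$. If $t_0\in(0,T)$ and $q_{t_0}>0$, then for every $\varepsilon>0$ the set $E$ is $\varepsilon$-minimal in some neighborhood of $t_0$.*

*Proof.* Otherwise there is a sequence of sets $F$, with $D=E\triangle F$ contained in intervals $I$ shrinking to $t_0$, such that
$$\operatorname{Per}(E;D)-\operatorname{Per}(F;D)>\frac{\varepsilon}{2+\varepsilon}\Sigma,\qquad\Sigma:=\operatorname{Per}(E;D)+\operatorname{Per}(F;D).\tag{6.1}$$
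Since $1_E\in\mathbb H$, we have $0<\Sigma\le2\operatorname{Per}(E;I)\to0$. Set $\zeta=1_F-1_E$. Comparing increments gives $\|\zeta\|^2\le2\Sigma$ and $\|1_D\|^2\le\Sigma$. By Lemma 2.1(c), $|D|^{2H}\le C\Sigma$.

The controls $c'=(a+(y_1-y_0)\zeta,u)$ are admissible and converge to $c$. Apply (3.6), writing $a=y_01_{[0,T]}+(y_1-y_0)1_E$.

- The Hamiltonian term is $O(|D|)$.
- The pairings with $y_01_{[0,T]}$ are $O(|D|)$, by Lemma 2.4(a).
- The term containing $S$ is $o(|D|^{2H})$, by Lemma 2.2.

All three are $o(\Sigma)$. The remaining pairings are scalar, and $\Lambda(v,w)+\Lambda(w,v)=(v,w)$. With $q^\theta$ associated with $c^\theta$, we get
$$J(c')-J(c)=\int_0^1(1_E+\theta\zeta,\,q^\theta\zeta)\,d\theta+o(\Sigma).$$

Let $M=\sup_\theta\sup_I|q^\theta-q_{t_0}|$, which tends to $0$. The function $(q^\theta-q_{t_0})\zeta$ vanishes outside $D$, and its increments are at most $2M$. The increments of $1_E+\theta\zeta$ are bounded by the sum of those of $1_E$ and $1_F$. By (1.1), replacing $q^\theta$ by $q_{t_0}$ therefore costs at most $2M\Sigma$. Thus
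$$J(c')-J(c)=\tfrac12q_{t_0}\big(\|1_F\|^2-\|1_E\|^2\big)+o(\Sigma)=\tfrac12q_{t_0}\big(\operatorname{Per}(F;D)-\operatorname{Per}(E;D)\big)+o(\Sigma).$$
By (6.1) this is eventually negative, which contradicts local optimality. ∎

The next proof adapts the density estimate of Caffarelli, Roquejoffre and Savin [6] and the translation argument of Savin and Valdinoci [19].

**Lemma 6.2.** *Suppose that, for every $\varepsilon>0$, $E$ is $\varepsilon$-minimal in some neighborhood of $t_0$. Then $t_0$ is not an accumulation point of $\partial E$.*

*Proof.* Take $t_0=0$, and suppose that $t_n\in\partial E\setminus\{0\}$ tends to $0$. Set $E_n=E/t_n$ and $I_R=(-R,R)$. Then $0,1\in\partial E_n$. For any $R$ and $\varepsilon\le1$, the set $E_n$ is $\varepsilon$-minimal in $I_R$ when $n$ is large.

**Compactness.** Comparison with $E_n\setminus I_R$ gives
$$\operatorname{Per}(E_n;I_R)\le2\,\mathcal I(I_R,I_R^c)\le CR^{2H}.\tag{6.2}$$
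By the compact Sobolev embedding, a subsequence converges in $L^1_{\rm loc}$ and almost everywhere to a set $E_\infty$.

**The boundary points persist.** Fix $t\in\{0,1\}$. For $\rho\le1$, let $D_\rho=E_n\cap(t+I_\rho)$ and $v(\rho)=|D_\rho|>0$. Comparison with $E_n\setminus D_\rho$ gives $\mathcal I(D_\rho,E_n^c)\le2\,\mathcal I(D_\rho,E_n\setminus D_\rho)$. By Lemma 2.1(c),
$$v(\rho)^{2H}\le C\,\mathcal I(D_\rho,D_\rho^c)\le C\,\mathcal I(D_\rho,(t+I_\rho)^c)\le C\int_{D_\rho}(\rho-|r-t|)^{-2s}dr.$$
Integrating in the radius yields $\int_0^\rho v^{2H}\le C\rho^{2H}v(\rho)$. The numbers $m_j=\rho^{-1}v((1+2^{-j})\rho/2)$ therefore satisfy
$$m_{j+1}\le(C2^jm_j)^{1/(2H)}.$$
Since $1/(2H)>1$, there is $\eta=\eta(H)>0$ such that $m_0\le\eta$ forces $m_j\to0$. That would give $v(\rho/2)=0$, which is false. Hence $v(\rho)\ge\eta\rho$. The same bound holds for $E_n^c$. Passing to the limit shows that $0,1\in\partial E_\infty$.

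**The limit is monotone.** Fix $\tau\in(0,1)$ and $R>4$. Let $\chi$ be a $2$-Lipschitz cutoff that equals $1$ on $I_{1/2}$ and vanishes outside $I_1$. Set $\Psi(t)=t+\tau\chi(t/R)$ and $F=\Psi^{-1}(E_n)$. The difference quotients of $\Psi$ lie within $2/R$ of $1$, so a change of variables gives
$$\operatorname{Per}(F;I_R)\le(1+C/R)\operatorname{Per}(E_n;I_R).$$
With all perimeters taken in $I_R$, a pointwise comparison of the integrands gives
$$\operatorname{Per}(E_n\cup F)+\operatorname{Per}(E_n\cap F)+2\,\mathcal I(E_n\setminus F,F\setminus E_n)=\operatorname{Per}(E_n)+\operatorname{Per}(F).$$
Each of the first two terms is at least $(1+\varepsilon)^{-1}\operatorname{Per}(E_n)$. By (6.2),
$$\mathcal I(E_n\setminus F,F\setminus E_n)\le C(\varepsilon+R^{-1})R^{2H}.$$

On $I_{R/2}$, the set $F$ agrees with $E_n-\tau$. Let $n\to\infty$, then $\varepsilon\to0$, and then $R\to\infty$. Since $2H<1$, Fatou's lemma gives
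$$\mathcal I\big(E_\infty\setminus(E_\infty-\tau),\ (E_\infty-\tau)\setminus E_\infty\big)=0.$$
One of these two sets is therefore null, so $1_{E_\infty}(\cdot+\tau)-1_{E_\infty}$ has a sign. This sign is constant along some sequence $\tau\to0$. Hence the distributional derivative of $1_{E_\infty}$ has a sign, and $\partial E_\infty$ contains at most one point. This contradicts the previous step. ∎

*Proof of Theorem 1.4.* Without constraints, the multiplier in Theorem 1.2 is $\mathfrak p_0=-1$, so $q\ge0$. By Lemmas 6.1 and 6.2, $\partial E$ has finitely many points in every compact interval contained in $\{t\in(0,T):q_t>0\}$. Between consecutive points, $1_E$ is almost everywhere constant. ∎

## 7. Examples

In each example, unbounded coefficients $b$ and $f$ are cut off outside the bounded region where they are evaluated.

**An optimal control that minimizes the Hamiltonian.** Take $dx=a\,dB$, $x_0=0$, $A=\{0,1\}$ and $J=\mathbb E[x_T^2]-\lambda\int_0^Ta\,dt$. Then $J(1_E)=\|1_E\|^2-\lambda|E|$. By Lemma 2.1(c), for every $\lambda>0$, the control $a\equiv0$ is globally optimal once $T$ is small.

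Here $\mathsf H=\lambda a$ and $Q=-2$. So no condition of Peng's form $\Delta\mathsf H+C\langle\Delta a,Q\Delta a\rangle\le0$ can hold with $C$ depending only on $H$. With Brownian noise, $a\equiv0$ is optimal only for $\lambda\le1$.

**A control excluded by the bracket.** Take $d=1$, $k=2$ and $b=f=0$, with $A$ the unit disc and no constraint. At $a\equiv0$, we have $Q^{ij}=-V_iV_jg(x_0)$, and conditions (i) and (iv) hold trivially. Nevertheless, $a\equiv0$ is not locally optimal if
$$|[V_1,V_2]g|>\tan(\pi H)\,(V_1^2g+V_2^2g)\quad\text{at }x_0.$$
This applies even when the symmetric part of $Q$ is negative definite.

**Fuller's problem with a noisy actuator.** Take $A=\{-1,1\}$, $\varepsilon>0$, $x^3_0=0$ and
$$dx^1=x^2dt,\quad dx^2=a\,dt,\quad dx^3=\varepsilon a\,dB,\qquad J=\int_0^T(x^1_t)^2dt+\mathbb E[(x^3_T)^2].$$
The last term equals $\varepsilon^2\|a\|^2$, so a minimizer exists by compactness. Since $q\equiv8\varepsilon^2$, every minimizer has locally finitely many switches in $(0,T)$. With Brownian noise, the last term is the constant $\varepsilon^2T$ and has no effect on chattering.

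## 8. Conclusion and outlook

For fBm with $H\in(\frac13,\frac12)$, deterministic control of a diffusion $V(x)a$ leads to a well-defined problem on the class of bounded Wiener integrands. The matrix $Q_t$, computed from two pathwise adjoints, determines the loop condition and the lower semicontinuity of the cost. For two noise modes without terminal constraints, it also determines where switches may accumulate in $(0,T)$.

We have not treated adapted controls, other Gaussian noises, or diffusions that are not of the finite form $V(x)a$. The range $H\in(\frac14,\frac13]$ would require a third level of the rough path and a sharper version of (3.3). Extending Theorem 1.4 to more modes and to terminal constraints would be a step toward shooting methods that search over finitely many switching times.
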